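\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hS}{\widehat S}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hR}{\widehat R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the consistency of subspace tracking\\
in dynamic heterogeneous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a dynamic heterogeneous network, the edge probabilities may move at every
time step while the subspace they span changes only occasionally. Zhang, Zhang,
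Sun and Wang proposed an algorithm for locating these changes and showed that it
is consistent. We give a simpler, self-contained proof for the same algorithm
under the same signal-to-noise condition. The noise is handled at all sparsity
levels by one martingale, whose increments and variance are bounded by row sums.
No decoupling is needed. Two deterministic lemmas then cover both stages of the
algorithm and all three types of change. The proof also allows the spacing
between change points to stay bounded.
\end{abstract}

\section{Introduction}

Social, biological and economic networks are often observed repeatedly, and one
then wants to know when their structure changed. If the probability matrix is
piecewise constant, this is a problem about changes in a mean \citep{Wang2021}.
\citet{Zhang2023} study a more flexible model in which only the column space of
the probability matrix is piecewise constant. Their main result, Theorem~1 of
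that paper, is the consistency of a sliding-window algorithm with a refinement
step.

The main difficulty is to control a sum of squared adjacency matrices with the
diagonal deleted. \citet{Zhang2023} split the error into linear, diagonal and
quadratic parts, and take or adapt the three bounds from the appendices of
\citet{Lei2023}. There the quadratic part requires the decoupling theorem of
\citet{delaPena1995}, a Bernstein inequality with matrix coefficients applied
conditionally, and a preliminary bound on the sum of squares itself. The
consistency proof continues with a Frobenius bound for eigenvalue thresholding,
a supplementary lemma on the scan, and a case analysis of the refinement. We
know of no other proof. A journal version has appeared \citep{Zhang2025}; we
have not seen its text, and all comparisons refer to the 2023 preprint. Related
bounds for Gram matrices with deleted diagonal are given by \citet{Ndaoud2022}
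and \citet{Valimaa2026}, for rectangular matrices with independent entries.

Our proof rests on two observations. First, the error should not be split. If
the edges are revealed one at a time, each martingale increment is a scalar
times a matrix with nonnegative entries, so the increments and the variance are
both controlled by degrees. This crude bound suffices, because the algorithm
only needs the noise to be of smaller order than its threshold. Second, the
statistics can be analyzed without reference to the direction of time. One
comparison then treats the refinement whether the rank rises, falls or stays the
same.

The only non-elementary result we use is the matrix Freedman inequality
\citep{Oliveira2009,Tropp2011}. Bounding the variance of an exposure martingale
by the largest effect times the weighted sum of effects is an idea from the
scalar theory of polynomials with nonnegative coefficients \citep{Kim2000}. Our
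subspace estimate is a one-line case of the argument of \citet{Davis1970}. The
algorithm, the use of inequality \eqref{eq:angle}, and the plan of working on a
single event for all windows come from \citet{Zhang2023}. Their minimax lower
bound is a separate result and is not treated here.

Section~2 recalls the model and the algorithm, Section~3 states the results, and
Section~4 concludes. Appendix~A contains the proofs. Appendix~B, which they do
not use, shows how the assumption on singular values has to be read.

\paragraph{Notations.} We write $\|\cdot\|$, $\|\cdot\|_F$ and
$\|\cdot\|_\infty$ for the spectral norm, the Frobenius norm and the largest
absolute row sum. A symmetric matrix $X$ has eigenvalues
$\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ and satisfies $\|X\|\le\|X\|_\infty$.
Between matrices or vectors, $\le$ is the entrywise order, and $\preceq$ is the
semidefinite order. The all-ones vector is $\one$. Time intervals consist of
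integers. Limits are taken as $n\to\infty$, and $x\asymp y$ means $x=O(y)$ and
$y=O(x)$.

\section{The subspace tracking method}

We observe symmetric matrices $A_1,\dots,A_T\in\{0,1\}^{n\times n}$ whose
entries on and above the diagonal are independent, within and across layers. Let
$P_t=\mathbb{E}A_t$ and $\rho=\max_{t,i,j}P_{t,ij}$. The times
$1=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=T$ define segments
$\cT_k=[\tau_{k-1},\tau_k)$, on which
\[
P_t=\rho V_kM_tV_k^\top,\qquad t\in\cT_k .
\]
Here $V_k$ has $R_k$ orthonormal columns and $M_t$ is symmetric and invertible.
As in \citet{Zhang2023}, $R=\max_kR_k$ is bounded. Put
\begin{gather*}
Q_k=\Id-V_kV_k^\top,\qquad \Delta=\min_k|\cT_k|,\qquad
\delta=\min_{k\le K}\|Q_{k+1}-Q_k\|_F^2\le 2R,\\
d=n\rho,\qquad \ell=\log(n+T).
\end{gather*}

\subsection{Detection statistics}

The method has two inputs, a length $L$ and a threshold $b$. A \emph{window} is
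an interval $W_l=[l,l+L-1]\subset[1,T]$. For a set $J$ of layers let
\[
S_J=\sum_{t\in J}P_t^2,\qquad
\hS_J=\sum_{t\in J}(A_t^2-D_t),\qquad D_t=\diag(A_t\one).
\]
Let $(\widehat\lambda_i,u_i)$, $i\le\hR_J$, be the orthonormal eigenpairs of
$\hS_J$ with eigenvalue larger than $b$, in decreasing order, and set
\[
\bar S_J=\sum_{i\le\hR_J}\widehat\lambda_iu_iu_i^\top,\qquad
\hQ_J=\Id-\sum_{i\le\hR_J}u_iu_i^\top,\qquad
F(I,J)=\tr(\hQ_I\bar S_J).
\]
Given a training window $I$, the detection statistics are
\[
\widehat\Pi_{proj}(l)=\|\hQ_I\hS_{W_{l-L+1}}\|,\qquad
\widehat\Pi_{eig}(l)=\lambda_{\hR_I}(\hS_{W_l}).
\]
The refinement statistics are $\widehat\Pi_{ref1}(l)=F(W_{l-L},W_l)$ and
$\widehat\Pi_{ref2}(l)=F(W_l,W_{l-L})$.

\subsection{Detection algorithm}

The following is Algorithm~1 of \citet{Zhang2023} in this notation.

\medskip\noindent\emph{Scan.} Set $\widetilde\tau_0=1$. For $k=1,2,\dots$, use
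the training window $I_k=W_{\widetilde\tau_{k-1}+L}$, and let $\widetilde\tau_k$
be the smallest $l\in[\widetilde\tau_{k-1}+2L,T-L]$ at which one of the alarms
\[
\widehat\Pi_{proj}(l)>(1+\sqrt2)b,\qquad \widehat\Pi_{eig}(l)<b
\]
occurs. If there is no such $l$, stop and set $\widehat K=k-1$.

\medskip\noindent\emph{Refinement.} Set $\widehat\tau_0=0$. For
$k=1,\dots,\widehat K$, let $\widehat\tau_k$ be any maximizer of
\begin{itemize}
\item $\widehat\Pi_{ref1}$ on $[\widetilde\tau_k-L+1,\widetilde\tau_k]$, if
$\hR_{I_k}<\hR_{I_{k+1}}$;
\item $\widehat\Pi_{ref2}$ on $[\widetilde\tau_k,\widetilde\tau_k+L-1]$, if
$\hR_{I_k}>\hR_{I_{k+1}}$;
\item $\widehat\Pi_{ref1}$ on $[\check\tau_k,\widetilde\tau_k]$, if
$\hR_{I_k}=\hR_{I_{k+1}}$.
\end{itemize}
In the last case, $\check\tau_k$ is the largest
$l\in(\widehat\tau_{k-1},\widetilde\tau_k)$ with
$\|\hQ_{I_{k+1}}\hS_{W_l}\|>(1+\sqrt2)b$, or $\widehat\tau_{k-1}+1$ if there is
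none.

\section{Theory}

\begin{assumption}\label{as:1}
For some $\alpha=O(1)$, $\sigma_{\min}(M_t)\ge n\alpha$ for all $t$. Moreover,
$\sigma_{\max}(M_t)\asymp\sigma_{\min}(M_{t'})$ uniformly over $t,t'$ in a
common segment.
\end{assumption}

Let $s=(d\alpha)^2$. We use only the following consequence: there are numbers
$s_k\ge s$ and a constant $\kappa\ge1$ such that
\begin{equation}\label{eq:signal}
P_t^2\succeq s_kV_kV_k^\top\ \text{ for }t\in\cT_k,\qquad
\|S_{J\cap\cT_k}\|\le\kappa Ls_k\ \text{ for every window }J.
\end{equation}
\citet{Zhang2023} write the assumption as
$\sigma_{\max}(M_t)\asymp\sigma_{\min}(M_t)\ge n\alpha$, and apply it with one
scale for all layers: their proof uses $\|S_J\|=O(Ls)$. This is the case $s_k=s$
of \eqref{eq:signal}, so it is covered here. Some comparison between layers is
necessary; see Remark~\ref{rem:scale}.

\begin{assumption}\label{as:2}
$\dfrac{d^2}{1+d}\cdot\dfrac{\alpha^4\Delta\delta}{\ell^2}\to\infty$.
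\end{assumption}

This is the original signal-to-noise condition, with its two cases $d\to\infty$
and $d=O(1)$ written as one. We also keep the original conditions on $T$ and on
the inputs:
\begin{equation}\label{eq:tuning}
T=O(n),\quad \Delta=O(L),\quad L\le\Delta/3,\quad
b=c_2\Big(Ln\rho^2+d\sqrt{L\max\{c_3,d\}}\Big)\ell .
\end{equation}
Here $c_2$ and $c_3$ may be any positive constants. Assumptions~\ref{as:1}
and~\ref{as:2} and condition \eqref{eq:tuning} are in force in the proposition
and lemmas below.

\begin{proposition}\label{prop:noise}
There is a deterministic $\eps=o(b)$ such that the event
\[
\mathcal B=\big\{\|\hS_J-S_J\|\le\eps\text{ for every window }J\big\}
\]
has probability tending to one.
\end{proposition}

Proposition~1 of \citet{Zhang2023} states the sharper bound $b/\sqrt\ell$, which
is not needed for consistency. The remainder of the argument is deterministic.
Fix $\eta\in(0,1/2)$ and put $h=\eta L$, which need not be an integer. The next
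two lemmas hold on $\mathcal B$ for all large $n$, uniformly over segments,
windows and outcomes in $\mathcal B$.

\begin{lemma}\label{lem:within}
Let $I\subset\cT_k$ and $J$ be windows.
\begin{enumerate}
\item[(a)] If $|J\cap\cT_k|\ge h$, then $\lambda_{R_k}(\hS_J)\ge hs/2>b$. Also,
$|\lambda_i(\hS_I)|\le\eps<b$ for $i>R_k$. In particular $\hR_I=R_k$.
\item[(b)] $\|\hQ_I-Q_k\|_F=o(\sqrt\delta)$ and
$\|\hQ_I(\hS_J-S_{J\setminus\cT_k})\|\le(1+2\kappa)\eps<b$.
\end{enumerate}
\end{lemma}

Thus $\hQ_I$ erases the layers of its own segment, up to the noise level. The
second lemma says that it detects those of an adjacent segment of equal or
larger rank, on either side.

\begin{lemma}\label{lem:across}
Let $k'=k\pm1$ satisfy $R_{k'}\ge R_k$, and let $J^*$ consist of the $L$ layers
of $\cT_{k'}$ nearest to $\cT_k$. Let $I,I^*\subset\cT_k$ and
$J\subset\cT_k\cup J^*$ be windows.
\begin{enumerate}
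\item[(a)] If $|J^*\cap J|\ge h$, then $\|\hQ_I\hS_J\|>(1+\sqrt2)b$.
\item[(b)] If $|J^*\setminus J|\ge h$, then $F(I,J)<F(I^*,J^*)$.
\end{enumerate}
\end{lemma}

\begin{theorem}[\citealp{Zhang2023}, Theorem 1]\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2} and condition \eqref{eq:tuning},
$\mathbb P(\widehat K=K)\to1$ and
\[
\max_{1\le k\le K}\frac{|\widehat\tau_k-\tau_k|}{\Delta}
\stackrel{p}{\longrightarrow}0 .
\]
\end{theorem}

The number of changes may diverge. The spacing $\Delta$ may also stay bounded,
and then the theorem asserts exact recovery. For a change between equal ranks,
the original proof bounds the error by
$\max\{\tau_k-\check\tau_k,\widetilde\tau_k-\tau_k\}$. This is at least one, so
that argument needs $\Delta\to\infty$. Lemma~\ref{lem:across}(b) has no such
restriction.

\begin{remark}\label{rem:scale}
If Assumption~\ref{as:1} is imposed only for $t=t'$, the theorem is false. A
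subspace learned from weak layers can be too inaccurate to erase strong layers
of the same segment, and this causes a false alarm. Appendix~B gives an example.
\end{remark}

\section{Conclusion}

Subspace tracking is consistent because of the separation of scales
$\eps\ll b\ll Ls\sqrt\delta$. The first separation follows from degree bounds
and one martingale, and the second is the signal-to-noise condition. The
distribution of the data enters only through $\mathcal B$. The deterministic
argument therefore applies to any other noise model for which this event is
likely.

\section*{Appendix A: Technical proofs}

We use two tail bounds. By Chernoff's bound, a sum $Y$ of independent Bernoulli
variables with $\mathbb EY\le\mu$ satisfies $\mathbb P(Y\ge x)\le(3\mu/x)^x$ for
$x>0$. The matrix Freedman inequality \citep[Theorem~1.2]{Tropp2011} states that
if $X_j$ are symmetric $n\times n$ martingale differences with $\|X_j\|\le g$,
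and $\Sigma=\sum_j\mathbb E(X_j^2\mid\mathcal F_{j-1})$, then for $x,v>0$,
\begin{equation}\label{eq:freedman}
\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge x,\ \|\Sigma\|\le v\Big)
\le2n\exp\Big(-\frac{x^2/2}{v+gx/3}\Big).
\end{equation}
Since $L=O(n)$ and $d\le n$, we have $Ln\rho^2=Ld^2/n=O(d\sqrt{Ld})$. This gives
the first of the relations
\begin{equation}\label{eq:scales}
b^2\asymp Ld^2(1+d)\ell^2,\qquad b=o(Ls\sqrt\delta),\qquad
(1+d)\ell^2=o(b),\qquad \ell=o(Ld).
\end{equation}
The second is then Assumption~\ref{as:2}, because $L\asymp\Delta$. The last two
follow from $(1+d)\ell^2=o(Ld^2)$, which holds by Assumption~\ref{as:2} since
$\alpha$ and $\delta$ are bounded.

\bigskip\noindent\textbf{Proof of Proposition \ref{prop:noise}.}
Put $\zeta=(\log\ell)^{-1/2}$ and $m=\zeta(1+d)\ell$. Let $\mathcal D$ be the
event that every node has degree at most $m$ in every layer, and total degree at
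most $4Ld$ in every window. Since $\zeta\log(\zeta\ell)\to\infty$ and
$\ell=o(Ld)$, Chernoff's bound gives
\[
\mathbb P(\mathcal D^c)\le
nT\big\{(3/(\zeta\ell))^{\zeta\ell}+(3/4)^{4Ld}\big\}\to0 .
\]

List the pairs $e=\{i,j\}$, $i\le j$, in any order. Let $E_e$ be the $0$--$1$
adjacency matrix of the single edge or loop $e$. Then
$\sum_eE_e=\one\one^\top$ and $E_e^2=\diag(E_e\one)$, so
\begin{equation}\label{eq:multilinear}
A_t^2-D_t=\sum_{e\ne f}A_{t,e}A_{t,f}E_eE_f .
\end{equation}
The mean of this matrix is $P_t^2$ with its diagonal deleted. Hence, for a
window $J$,
\[
\|\mathbb E\hS_J-S_J\|\le Ln\rho^2=o(b).
\]
The right side of \eqref{eq:multilinear} is affine in each variable. Replacing
$P_{t,e}$ by $A_{t,e}$ one pair at a time therefore gives
\[
\hS_J-\mathbb E\hS_J=\sum_{t\in J}\sum_e(A_{t,e}-P_{t,e})\,G_{t,e},
\]
where
\[
G_{t,e}=E_eH_{t,e}+H_{t,e}E_e,\qquad
H_{t,e}=\sum_{f<e}A_{t,f}E_f+\sum_{f>e}P_{t,f}E_f .
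\]
In the lexicographic order of $(t,e)$, the summands are martingale differences.

The entries of $H_{t,e}$ lie in $[0,1]$, and $H_{t,e}\le B_t:=A_t+P_t$. The
matrix $E_e$ has at most two nonzero entries, in different rows. So on
$\mathcal D$, for large $n$,
\[
\|G_{t,e}\|_\infty\le\|B_t\|_\infty+2\le m+d+2\le2m .
\]
As $G_{t,e}\ge0$, it follows that $G_{t,e}^2\one\le2mG_{t,e}\one$. Thus, on
$\mathcal D$, the predictable variation
$\Sigma=\sum_{t,e}P_{t,e}(1-P_{t,e})G_{t,e}^2\ge0$ satisfies
\[
\Sigma\one\le2m\rho\sum_{t,e}G_{t,e}\one
\le2m\rho\sum_{t\in J}\big(\one\one^\top B_t+B_t\one\one^\top\big)\one
\le20mLd^2\,\one,
\]
where we used $\|\sum_{t\in J}B_t\|_\infty\le5Ld$. Hence
$\|\Sigma\|\le20mLd^2$.

Replace $G_{t,e}$ by zero whenever $\|G_{t,e}\|_\infty>2m$. This rule is
predictable and changes nothing on $\mathcal D$. Apply \eqref{eq:freedman} with
$g=2m$, $v=20mLd^2$ and $x=\zeta^{1/3}b$. By \eqref{eq:scales},
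$v+gx=O(\zeta b^2/\ell)$. So for some constant $c>0$,
\[
\mathbb P\Big(\max_J\|\hS_J-\mathbb E\hS_J\|\ge\zeta^{1/3}b\Big)
\le\mathbb P(\mathcal D^c)+2nT\exp(-c\zeta^{-1/3}\ell)\to0 .
\]
Take $\eps=\zeta^{1/3}b+Ln\rho^2$. \hfill$\blacksquare$

\bigskip
Both lemmas use the following fact. If $U$ and $V$ have $r$ and $r'\ge r$
orthonormal columns, then
\begin{equation}\label{eq:angle}
\|UU^\top-VV^\top\|_F^2=r+r'-2\|U^\top V\|_F^2\le2\|(\Id-UU^\top)V\|_F^2 .
\end{equation}

\medskip\noindent\textbf{Proof of Lemma \ref{lem:within}.}
In (a), $\lambda_{R_k}(S_J)\ge hs$ by \eqref{eq:signal}, and $S_I$ has rank
$R_k$. The claims follow from Weyl's inequality, since $\eps=o(b)$ and
$b=o(hs)$.

For (b), part (a) gives $\|\hQ_I\hS_I\|\le\eps$. Since $S_I=V_kCV_k^\top$ with
$C\succeq Ls_k\Id$,
\[
Ls_k\|\hQ_IV_k\|\le\|\hQ_IS_I\|\le2\eps .
\]
By \eqref{eq:angle}, $\|\hQ_I-Q_k\|_F\le2\sqrt{2R}\,\eps/(Ls)=o(\sqrt\delta)$.
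By \eqref{eq:signal},
$\|\hQ_IS_{J\cap\cT_k}\|\le\kappa Ls_k\|\hQ_IV_k\|\le2\kappa\eps$. Adding
$\|\hS_J-S_J\|\le\eps$ gives the last claim. \hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:across}.}
Put $J'=J\cap J^*=J\setminus\cT_k$ and $\gamma=\|Q_kV_{k'}\|_F$. By
\eqref{eq:angle}, $\gamma^2\ge\delta/2$.

(a) By Lemma~\ref{lem:within}(b) and \eqref{eq:signal},
\[
\|\hQ_I\hS_J\|+b\ge\|\hQ_IS_{J'}\|\ge hs\|\hQ_IV_{k'}\|
\ge hs\big(\gamma-o(\sqrt\delta)\big)/\sqrt R .
\]
The right side divided by $b$ tends to infinity, by \eqref{eq:scales}.

(b) Let $\phi(J)=\tr(Q_kS_J)=\|Q_kS_{J'}^{1/2}\|_F^2$ and $\phi^*=\phi(J^*)$. By
\eqref{eq:signal}, each layer of $J^*$ contributes at least $s_{k'}\gamma^2$ to
$\phi^*$, and $\phi^*\le\kappa Ls_{k'}\gamma^2$. Hence
$\phi^*\ge Ls_{k'}\delta/2$, and $\phi(J)\le(1-\eta/\kappa)\phi^*$ when
$|J^*\setminus J|\ge h$. It therefore suffices to show, for all windows
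$I\subset\cT_k$ and $J\subset\cT_k\cup J^*$, that
\begin{equation}\label{eq:root}
\sqrt{F(I,J)}\le\sqrt{\phi(J)}+o(\sqrt{\phi^*}),\qquad
\text{with equality if }J=J^* .
\end{equation}

Let $N$ have columns $u_i/\widehat\lambda_i^{1/2}$, $i\le\hR_J$, formed from the
retained eigenpairs of $\hS_J$. Then $\bar S_J=(\hS_JN)(\hS_JN)^\top$,
$N^\top\hS_JN=\Id$ and $\|N\|^2\le1/b$. So $Z=S_{J'}^{1/2}N$ satisfies
\[
Z^\top Z\preceq N^\top S_JN=\Id+O(\eps/b),\qquad
\text{with equality if }J=J^* .
\]
The two bounds of Lemma~\ref{lem:within}(b) let us replace $\hS_J$ by $S_{J'}$,
and then $\hQ_I$ by $Q_k$:
\[
\sqrt{F(I,J)}=\|\hQ_I\hS_JN\|_F
=\|Q_kS_{J'}^{1/2}Z\|_F+o\big(\sqrt{\delta Ls_{k'}}\big)+O(\eps\|N\|_F).
\]
The first term is at most $(1+o(1))\sqrt{\phi(J)}$. If $J=J^*$, equality holds,
because the $R_{k'}$ columns of $Z$ are then an asymptotically orthonormal basis
of the range of $S_J$. The second term is $o(\sqrt{\phi^*})$.

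It remains to bound $\eps^2\|N\|_F^2=\sum_{i\le\hR_J}\eps^2/\widehat\lambda_i$.
Every index in this sum has $\lambda_i(S_J)>b-\eps\ge b/2$, so there are at most
$2R$ terms. One of the two segments contains at least half of $J$. So for
$i\le R_k$, Lemma~\ref{lem:within}(a) gives $\widehat\lambda_i\ge hs/2$, and the
term is $o(Ls\delta)=o(\phi^*)$. If an index $i>R_k$ occurs, the
Courant--Fischer formula gives
\[
b/2\le\lambda_i(S_J)\le\|Q_kS_JQ_k\|\le\phi(J)\le\phi^*,
\]
and the term is at most $\eps^2/b=o(b)=o(\phi^*)$. This proves \eqref{eq:root}.
\hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Since $\eta$ is arbitrary, by Proposition~\ref{prop:noise} it suffices to show
that, on $\mathcal B$ and for large $n$, $\widehat K=K$ and
$|\widehat\tau_k-\tau_k|<h$ for $1\le k\le K$. Recall that $h<L/2$ and that each
segment has at least $3L$ layers. Write $\tau=\tau_k$.

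\emph{Scan.} Suppose that $|\widetilde\tau_{k-1}-\tau_{k-1}|<h$, as holds for
$k=1$. Then $I_k\subset\cT_k$, so $\hR_{I_k}=R_k$, and the $k$th scan starts
before $\tau-h$. At scanned times $l<\tau$ we have $W_{l-L+1}\subset\cT_k$, so
Lemma~\ref{lem:within}(b) excludes a projection alarm. At scanned times
$l\le\tau-h$, Lemma~\ref{lem:within}(a) excludes an eigenvalue alarm. If
$k=K+1$, the scan thus reaches $T-L$ without an alarm, and $\widehat K=K$.
Otherwise there are two cases.
\begin{itemize}
\item If $R_{k+1}<R_k$, Lemma~\ref{lem:within}(a) gives
$\widehat\Pi_{eig}(\tau)<b$. Hence $\tau-h<\widetilde\tau_k\le\tau$.
\item If $R_{k+1}\ge R_k$, there is no eigenvalue alarm at $l\le\tau+L$, since
at least half of $W_l$ lies in one of $\cT_k$ and $\cT_{k+1}$.
Lemma~\ref{lem:across}(a) gives a projection alarm by time
$\tau+\lceil h\rceil-1$. Hence $\tau\le\widetilde\tau_k<\tau+h$.
\end{itemize}
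This completes the induction. All ranks are estimated correctly, so the
refinement uses the branch of the true ranks.

\emph{Refinement.} Suppose that $R_{k+1}\ge R_k$. The search interval contains
$\tau$ and lies in $[\tau-L,\tau+h)$. For unequal ranks this is immediate. For
equal ranks it holds because $\check\tau_k\in[\tau-L,\tau)$. Indeed, the
inequality defining $\check\tau_k$ fails on $[\tau,\widetilde\tau_k)$ by
Lemma~\ref{lem:within}(b). It holds at
$l=\tau-L>\widetilde\tau_{k-1}+L>\widehat\tau_{k-1}$ by
Lemma~\ref{lem:across}(a), with the two segments exchanged. Now
Lemma~\ref{lem:across}(b) gives
\[
\widehat\Pi_{ref1}(l)=F(W_{l-L},W_l)<F(W_{\tau-L},W_\tau)
=\widehat\Pi_{ref1}(\tau),\qquad \tau-L\le l\le\tau-h .
\]
If $R_{k+1}<R_k$, the search interval contains $\tau$ and lies in
$(\tau-h,\tau+L]$. The same lemma, with the segments exchanged, gives
\[
\widehat\Pi_{ref2}(l)=F(W_l,W_{l-L})<F(W_\tau,W_{\tau-L})
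=\widehat\Pi_{ref2}(\tau),\qquad \tau+h\le l\le\tau+L .
\]
In both cases every maximizer satisfies $|\widehat\tau_k-\tau|<h$.
\hfill$\blacksquare$

\section*{Appendix B: An example for Remark \ref{rem:scale}}

Take $n$ even, $T=9$, $K=1$, $\tau_1=5$, $L=1$ and $\alpha=n^{-1/5}$. Let
$P_1=P_3=P_4=\one\one^\top$ and $P_2=\alpha\one\one^\top$. For $t\ge5$, let
$P_t$ be block diagonal with two all-ones blocks of size $n/2$. Each $M_t$ is a
multiple of the identity, with $\sigma_{\min}(M_t)\ge n\alpha$ for large $n$.
Also $\rho=\delta=1$ and $\Delta=4$, so Assumption~\ref{as:2} and
\eqref{eq:tuning} hold, with $b\asymp n^{3/2}\log n$.

Put $a=n\alpha$, $u=\one/\sqrt n$ and $X=A_2-P_2$. The first training window is
$\{2\}$; write $\hS$ and $\hQ$ for its matrices. The two tail bounds of
Appendix~A give $\|X\|^2=O_p(a\log n)$ and $\|D_2\|=O_p(a)$, so
\[
\hS=a^2uu^\top+a(uu^\top X+Xuu^\top)+O_p(a\log n).
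\]
Since $a^{3/2}\sqrt{\log n}\ll b\ll a^2$, with probability tending to one
exactly one eigenvalue is retained and $\|\hS\|\le2a^2$.

The variable $\|Xu\|^2$ is an average of squares of centered
$\mathrm{Bin}(n,\alpha)$ variables. It has mean $(1-\alpha)a$ and, by Jensen's
inequality, second moment $O(a^2)$. By the Paley--Zygmund inequality it exceeds
$a/2$ with probability bounded away from zero. Moreover
$\mathbb E(u^\top Xu)^2\le2\alpha$. Hence, with probability bounded away from
zero,
\[
\tfrac12a^{3/2}\le\|Q_1\hS u\|=\|(Q_1-\hQ)\hS u+\hS\hQ u\|\le5a^2\|\hQ u\| .
\]
Here we used that $\hQ$ commutes with $\hS$, and that
$\|Q_1-\hQ\|\le\sqrt2\|\hQ u\|$ by \eqref{eq:angle}. Since
$A_3^2-D_3=n^2uu^\top-n\Id$, on this event
\[
\widehat\Pi_{proj}(3)\ge n^2a^{-1/2}/10-n=n^{8/5}/10-n\gg b .
\]
So $\widetilde\tau_1=3$. As $L=1$, every branch of the refinement returns
$\widehat\tau_1\le3$, and $|\widehat\tau_1-\tau_1|\ge\Delta/2$.
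\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem[Davis and Kahan(1970)]{Davis1970}
Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a
perturbation. III. \emph{SIAM Journal on Numerical Analysis}, 7, 1--46.

\bibitem[de la Pe\~na and Montgomery-Smith(1995)]{delaPena1995}
de la Pe\~na, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities
for the tail probabilities of multivariate $U$-statistics. \emph{Annals of
Probability}, 23, 806--816.

\bibitem[Kim and Vu(2000)]{Kim2000}
Kim, J. H. and Vu, V. H. (2000). Concentration of multivariate polynomials and
its applications. \emph{Combinatorica}, 20, 417--434.

\bibitem[Lei and Lin(2023)]{Lei2023}
Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer
stochastic block models. \emph{Journal of the American Statistical Association},
118, 2433--2445. arXiv:2003.08222.

\bibitem[Ndaoud et al.(2022)]{Ndaoud2022}
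Ndaoud, M., Sigalla, S. and Tsybakov, A. B. (2022). Improved clustering
algorithms for the bipartite stochastic block model. \emph{IEEE Transactions on
Information Theory}, 68. arXiv:1911.07987.

\bibitem[Oliveira(2009)]{Oliveira2009}
Oliveira, R. I. (2009). Concentration of the adjacency matrix and of the
Laplacian in random graphs with independent edges. arXiv:0911.0600.

\bibitem[Tropp(2011)]{Tropp2011}
Tropp, J. A. (2011). Freedman's inequality for matrix martingales.
\emph{Electronic Communications in Probability}, 16, 262--270.

\bibitem[V\"alimaa and Leskel\"a(2026)]{Valimaa2026}
V\"alimaa, I. and Leskel\"a, L. (2026). Consistent spectral clustering in sparse
tensor block models. arXiv:2501.13820, version of December 2026.

\bibitem[Wang et al.(2021)]{Wang2021}
Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal change point detection and
localization in sparse dynamic networks. \emph{Annals of Statistics}, 49,
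203--232.

\bibitem[Zhang et al.(2023)]{Zhang2023}
Zhang, Y., Zhang, J., Sun, Y. and Wang, J. (2023). Change point detection in
dynamic heterogeneous networks via subspace tracking. arXiv:2310.08268.

\bibitem[Zhang et al.(2025)]{Zhang2025}
Zhang, Y., Sun, Y., He, X., Zhang, J. and Wang, J. (2025). On optimal tracking
of structural changes in time-varying networks. Journal article, published
October 2025.

\end{thebibliography}
\end{document}
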